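# For self-supervised learning, rationality can be enforced without labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple classifier, or *head*, fitted on a self-supervised representation can fail to generalize when both stages use the same $n$ samples, because the representation may behave differently on unseen inputs. Bansal, Kaplun and Barak excluded this failure by assuming that the algorithm is *rational*. We prove that it can be repaired for every pre-training algorithm, without labels and without changing the head or the training features.

Given $m\le n$ new inputs, we assign features to them using $K$ black-box reruns of pre-training. For every downstream task, train and test accuracy then agree, simultaneously for all heads, up to expected error $\tilde O(\sqrt{Cd/m}+1/\sqrt K)$. Here $C$ is the number of bits describing a head, and $d$ is the feature dimension for linear heads and a combinatorial analogue otherwise. For $m=n$ the bound is optimal up to logarithmic factors. In particular, with $n\ll Cd$ samples, some algorithms with linear heads cannot be made rational by any label-free choice of test features. The general procedure is not computationally efficient. For linear heads under square loss we give an efficient one, which needs only $n\gg d$.

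## 1 Introduction

A common way to build a classifier is to learn a representation $r$ without labels, freeze it, and fit a head $g$ on the resulting features. Bansal, Kaplun and Barak (2021), henceforth BKB, call this a *Self-Supervised + Simple* (SSS) algorithm. When the two stages share a training set, the simplicity of $g$ does not guarantee generalization. In their example, $r$ is excellent on the training set and identically zero elsewhere.

BKB bound the generalization gap by the sum of a *robustness*, a *rationality* and a *memorization* gap. They prove that the memorization gap is small when the head is described by $C\ll n$ bits, and they assume that the other two are small. The rationality gap is the only one of the three that involves test data, and they leave open the problem of bounding it rigorously.

Their main theoretical argument for rationality is the "performance on the table" theorem, which turns an irrational algorithm into a more accurate one. The new algorithm stores the labeled data and retrains both stages for each test point. It therefore has neither a frozen head nor a representation that serves many tasks. This leaves a basic question: is irrationality a removable defect of the representation, or can it be inherent to the SSS approach?

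In this work we answer this question. We keep the training features and the head-fitting algorithm, and change only the features of unseen inputs. We call this an *extension*. It leaves the train accuracy, the robustness gap and the memorization gap unchanged.

The difficulty is that pre-training is arbitrary. We can rerun it on a list that includes the new inputs, but the rerun may use unrelated coordinates and may retain different information. Its features need not mean anything to the old head, and we have no labels with which to align the two.

**Our results.**

1. **A universal extension (Theorem I).** For each class of heads, one label-free procedure works for every pre-training algorithm and every distribution. With $O(\varepsilon^{-2}\log|\mathcal Y|)$ reruns and a batch of $\tilde O(Cd/\varepsilon^2)$ new inputs, it makes train and test accuracy $\varepsilon$-close for all heads at once. The number of reruns does not depend on the sample size, the dimension or the size of the encoder.

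2. **Rationality as a conclusion (Corollary II).** After extension, an SSS algorithm has generalization gap at most $\varepsilon$, with no robustness or rationality assumption. Its rationality gap is also at most $\varepsilon$, unless it does better on mislabeled training points than it does on a clean training set.

3. **Lower bounds (Section 4).** The product $Cd$ is necessary, up to logarithms, even for linear heads fitted by empirical risk minimization. Thus the condition $C\ll n$, which controls memorization, does not even make rationality attainable. Order $\varepsilon^{-2}$ reruns are also necessary, and a single new input cannot replace the batch.

4. **An efficient extension for square loss (Theorem 5.1).** For linear heads, one least-squares regression on the features of the reruns suffices when $n\gg d$.

One way to read Theorem I is that, once $n\gg Cd$, label-free memorization cannot create spurious accuracy. Whatever a head achieves on the training set, that same head can achieve on fresh data. We do not claim that a particular method, such as SimCLR, is rational without modification.

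### 1.1 Related work

Most downstream guarantees for self-supervised learning relate the pre-training task to the labels and control the encoder class (Saunshi et al., 2019; HaoChen et al., 2021). The recent asymptotic analysis of Tinati and Tu (2026) takes the two stages to use independent samples. Moscovich and Rosset (2022) show that reusing data for unsupervised preprocessing can bias error estimates.

Out-of-sample extensions are known for specific spectral embeddings (Bengio et al., 2003; Levin et al., 2019). Model stitching connects one encoder to another's head through a learned map (Lenc and Vedaldi, 2015; Bansal, Nakkiran and Barak, 2021). We know of no earlier extension theorem for arbitrary pre-training algorithms.

The closest results are the performance on the table theorem and classical transductive bounds (Vapnik, 1998). The latter apply if one pre-trains on the training and test inputs together and then fits a new head. Both approaches need only $n\gg C$, but both use the labels to refit the head. Theorem 4.1 shows that keeping the head fixed is a harder problem.

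Our proof borrows several ideas:

- The pairing of training and test points follows Steinke and Zakynthinou (2020).
- Constructing a simulator by the minimax theorem is standard in cryptography (e.g., Jetchev and Pietrzak, 2014).
- Lemma 3.2 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).
- Lemma 3.3 combines chaining of mutual information (Asadi, Abbe and Verdú, 2018) with sampled best responses. The latter underlie subsampling theorems for dense constraint problems and free games (Goldreich, Goldwasser and Ron, 1998; Barak et al., 2011; Aaronson, Impagliazzo and Moshkovitz, 2014; Bernasconi et al., 2026).

Those subsampling theorems compare the optimum of one fixed instance with that of a random sub-instance. Here the instance is determined by hidden labels and is seen only through a few runs of a black box.

### 1.2 Paper organization

Section 2 states the main theorem and Section 3 proves it. Section 4 discusses the three resources it uses, and Section 5 treats square loss. Section 6 lists open questions. Appendix A collects standard inequalities, and Appendix B proves the lower bounds.

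### Notation

Bold letters denote tuples, and $t_+=\max(t,0)$. Mutual information is measured in nats. When a distribution appears as an argument of a function, we average the function over it.

## 2 Formal statement of results

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, where $2\le|\mathcal Y|<\infty$, and let $(x_i,y_i)_{i\in[n]}$ be i.i.d. from $\mathcal D$. An *SSS algorithm* $T=(T_{\rm pre},T_{\rm fit})$ computes a representation $r=T_{\rm pre}(\boldsymbol x):\mathcal X\to\mathcal R$. It then computes a head $g=T_{\rm fit}(r(\boldsymbol x),\boldsymbol y)$ from a finite class $\mathcal G$ of maps $\mathcal R\to\mathcal Y$. Both stages may be randomized.

In the $\eta$-noisy experiment of BKB, each training label is replaced by a uniform one with probability $\eta$. The following expected accuracies of $g\circ r$ are all measured against the true labels.

| Quantity | Labels used to fit $g$ | Measured on | Depends on $r$ off the training set? |
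|---|---|---|---|
| $\mathsf{Train}$ | clean | training points | no |
| $\mathsf{Train}(\eta)$ | noisy | training points | no |
| $\mathsf{NTrain}(\eta)$ | noisy | mislabeled training points | no |
| $\mathsf{Test}$ | clean | fresh points | yes |

The RRM bound of BKB is

$$\mathsf{Train}-\mathsf{Test}\le\underbrace{[\mathsf{Train}-\mathsf{Train}(\eta)]_+}_{\text{robustness}}+\underbrace{[\mathsf{NTrain}(\eta)-\mathsf{Test}]_+}_{\text{rationality}}+\underbrace{[\mathsf{Train}(\eta)-\mathsf{NTrain}(\eta)]_+}_{\text{memorization}}.$$

**Definition 2.1 (Extension).** Let $(x'_i,y'_i)_{i\in[m]}$ be further i.i.d. examples. An *extension with $K$ reruns* receives $\boldsymbol x$, $r$ and $\boldsymbol x'$. It may call $T_{\rm pre}$ at most $K$ times, on lists of $n$ inputs taken from $\boldsymbol x$ and $\boldsymbol x'$. It outputs features $r'_1,\dots,r'_m\in\mathcal R$. Its *discrepancy* is

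$$\mathsf{Disc}=\mathbb E\max_{g\in\mathcal G}\left|\frac1n\sum_{i=1}^n\mathbf 1[g(r(x_i))=y_i]-\frac1m\sum_{i=1}^m\mathbf 1[g(r'_i)=y'_i]\right|.$$

An extension sees no labels and does not know $\mathcal D$ or $T_{\rm fit}$. We regard examples as distinct objects even when their inputs coincide. Formally, one may attach to each input a continuous random tag that $T_{\rm pre}$ ignores.

Our main result uses the *width* of $\mathcal G$, defined in Section 2.1.

**Theorem I (Universal extension).** *Let $\mathcal G$ have width $d$ and size at most $2^C$, where $C\ge1$. For all $m\le n$ and $K\ge1$ there is an extension with $K$ reruns such that, for every $T_{\rm pre}$ and every $\mathcal D$,*

$$\mathsf{Disc}\le\varepsilon:=O\!\left(\sqrt{\frac{Cd}{m}}\;\log^{3/2}\!\Big(2+\frac m{Cd}\Big)+\sqrt{\frac{\log|\mathcal Y|}{K}}\right).$$

*The implied constant is absolute.*

The same $K$ reruns serve the whole batch. Test points can also be handled one at a time, using a pool of unlabeled data.

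**Corollary II (Enforcing rationality).** *For every $T_{\rm pre}$ there is a label-free $T'_{\rm pre}$ that uses $m-1$ additional unlabeled samples and agrees with $T_{\rm pre}$ on the training set, with the following property. For every $T_{\rm fit}$ with outputs in $\mathcal G$, every $\mathcal D$ and every $\eta>0$, the algorithm $T'=(T'_{\rm pre},T_{\rm fit})$ satisfies*

$$|\mathsf{Train}_T-\mathsf{Test}_{T'}|\le\varepsilon,\qquad \text{rationality gap}(T')\le\varepsilon+[\mathsf{NTrain}_T(\eta)-\mathsf{Train}_T]_+.$$

*It has the same train accuracy, robustness gap and memorization gap as $T$.*

*Proof.* To represent a new input $x$, insert it at a uniform position among the $m-1$ extra samples, apply Theorem I, and return its feature. Drawing the extra samples and all coins in advance makes this a fixed function of $x$.

For a fresh $x$, the batch is i.i.d. and the position of $x$ is independent of it. Hence $\mathsf{Test}_{T'}$ is the expected accuracy of $g$ on the batch, which proves the first inequality. The first three quantities in the table are the same for $T$ and $T'$, and the remaining claims follow. ∎

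The term $[\mathsf{NTrain}(\eta)-\mathsf{Train}]_+$ is determined by training data alone. It vanishes in all the experiments tabulated by BKB.

### 2.1 Complexity measures

The parameter $C$ bounds the number of heads. The second parameter measures how many features a few heads can tell apart.

**Definition 2.2 (Width).** For an integer $d\ge1$, the class $\mathcal G$ has *width* $d$ if, for all $j\ge d$ and $g_1,\dots,g_j\in\mathcal G$,

$$\big|\{(g_1(a),\dots,g_j(a)):a\in\mathcal R\}\big|\le(ej/d)^d.$$

Width concerns only the output space of the encoder, and not the number of its parameters. Any class on $b$-bit features has width $b$. For binary heads, Sauer's lemma lets us take $d$ to be any positive integer bounding the dual VC dimension.

Linear heads with $k$ classes on $\mathbb R^{d_0}$ have width $O(d_0\log k)$. Indeed, the outputs of $j$ heads are determined by the signs of $H=j\binom k2$ affine functions. For $H\ge d_0$ these have at most $(2eH/d_0)^{d_0}$ sign patterns. Put $c=2+\lceil4\ln k\rceil$ and $d=cd_0$. Then $ck^2\le e^{c-1}$, so for $j\ge d$,

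$$(ejk^2/d_0)^{d_0}=(ej/d)^{d_0}(ck^2)^{d_0}\le(ej/d)^{d_0}e^{d-d_0}\le(ej/d)^d.$$

## 3 Proof of Theorem I

We first reduce the theorem to a game, in which the minimax theorem lets us assume a known prior on the labels, the pre-training algorithm and the head. Given the prior, we assign to each test point the feature with the best expected score.

The training points cannot do better than their own best scores. It therefore remains to show that these best scores are not systematically higher on training points. The reruns ensure that the original run holds little additional information about the labels. Bounded width then ensures that the best scores depend only weakly on which points were used for training.

### 3.1 Reduction to a game

Identify two features if all heads agree on them. We may then assume that $\mathcal R$ is finite. Let $\Phi$ consist of the *tests*

$$\phi(a,y)=\mathbf 1[g(a)=y]\quad\text{and}\quad\phi(a,y)=\mathbf 1[g(a)\ne y],\qquad g\in\mathcal G.$$

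Put $\lambda=(C+1)\ln2\ge\ln|\Phi|$. Maximizing an absolute difference over $\mathcal G$ is the same as maximizing a signed difference over $\Phi$.

The extension chooses distinct positions $\pi_1,\dots,\pi_m\in[n]$ uniformly, and pairs training example $\pi_i$ with test example $i$. It draws a uniform $\sigma\in\{\pm1\}^m$. It names the training member of pair $i$ as $(i,\sigma_i)$ and the test member as $(i,-\sigma_i)$. Let $\mathcal V=[m]\times\{\pm1\}$ be the set of names.

A *run* is a pair $(s,\rho)\in\{\pm1\}^m\times\mathcal R^m$ generated as follows. Draw $s$ uniformly, place input $(i,s_i)$ at position $\pi_i$ of the training list for each $i$, and execute $T_{\rm pre}$ with fresh coins. Let $\rho_i$ be the feature of $(i,s_i)$. The extension generates $K$ runs $Z_1,\dots,Z_K$. The original execution gives $Z_0=(\sigma,\rho)$, with $\rho_i=r(x_{\pi_i})$.

Condition on $\pi$, the unpaired examples, and the example carrying each name. Since the examples are i.i.d., $\sigma$ remains uniform. The labeling $\boldsymbol y\in\mathcal Y^{\mathcal V}$ is now fixed, and $Z_0,\dots,Z_K$ are i.i.d. Their law is specified by a *channel*, the conditional law of $\rho$ given $s$.

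A *rule* maps $(Z_0,\dots,Z_K)$ to distributions $p_1,\dots,p_m$ on $\mathcal R$. With $Z_0=(\sigma,\rho)$, define

$$\Gamma(\phi)=\frac1m\sum_{i=1}^m\big[\phi(\rho_i,y_{(i,\sigma_i)})-\phi(p_i,y_{(i,-\sigma_i)})\big].$$

**Proposition 3.1.** *There is a rule such that, for every labeling and every channel,*

$$\mathbb E\max_{\phi\in\Phi}\Gamma(\phi)\le2\sqrt{\frac{2\ln|\mathcal Y|}K}+O\!\left(\sqrt{\frac{Cd}m}\log^{3/2}\!\Big(2+\frac m{Cd}\Big)\right).\tag{1}$$

Theorem I follows by drawing $r'_i\sim p_i$ independently. There are two additional errors. One comes from replacing the $n$ training examples by the $m$ paired ones, and the other from replacing $p_i$ by $r'_i$. By Hoeffding's maximal inequality (Appendix A), each contributes at most $\sqrt{\lambda/2m}$.

To prove the proposition, let an adversary choose a labeling, a channel, and a map selecting a test $\phi$ from $(Z_0,\dots,Z_K)$. Its payoff is $\mathbb E\,\Gamma(\phi)$. The selector may pick the maximizing test, so it suffices to bound this payoff.

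The rules form a compact polytope, and the payoff is affine in the rule. By compactness it is enough to handle any finite set of adversary strategies. By the minimax theorem, it is then enough to find a good rule against each mixture of these strategies.

Fix such a mixture for the rest of the section. The variables $\boldsymbol y,Z_0,\dots,Z_K,\phi$ are now jointly distributed on a finite set. We use two properties of their law:

- $Z_0,\dots,Z_K$ are exchangeable given $\boldsymbol y$.
- $\sigma$ is uniform and independent of $(Z_1,\dots,Z_K)$.

### 3.2 Summarizing the labels

We introduce a summary $U$ of the labeling. It is used only in the analysis, and the rule never observes it.

**Lemma 3.2.** *There are an index $0\le k<K$ and a finitely valued random variable $U$ such that, with $W=(Z_1,\dots,Z_k)$,*

$$\frac1{2m}\sum_{v\in\mathcal V}I(y_v;Z_0,\phi\mid U,W)\le\frac{4\ln|\mathcal Y|}K,\qquad I(U,\phi;Z_0\mid W)\le3\lambda.\tag{2}$$

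*Proof.* Let $\Lambda=\lceil K\lambda/\ln|\mathcal Y|\rceil$. Draw $v_1,\dots,v_\Lambda$ uniformly from $\mathcal V$, independently of each other and of everything else. Put $U_\ell=(v_t,y_{v_t})_{t\le\ell}$ and $W_k=(Z_1,\dots,Z_k)$. For $0\le k<K$ and $0\le\ell<\Lambda$, define

$$\begin{aligned}
\alpha_{k\ell}&=\tfrac1{2m}\textstyle\sum_v I(y_v;Z_0\mid U_\ell,W_k),\\
\beta_{k\ell}&=\tfrac1{2m}\textstyle\sum_v I(y_v;\phi\mid U_\ell,W_k,Z_0),\\
\gamma_{k\ell}&=I(U_\ell;Z_0\mid W_k).
\end{aligned}$$

By exchangeability, we may replace $Z_0$ by $Z_{k+1}$ in $\alpha_{k\ell}$ and $\gamma_{k\ell}$. The chain rule then gives

$$\sum_k\alpha_{k\ell}\le\ln|\mathcal Y|,\qquad\sum_k\gamma_{k\ell}=I(U_\ell;W_K)\le\ell\ln|\mathcal Y|\le K\lambda.$$

The second bound uses that the positions $v_t$ are independent of the runs.

Since $v_{\ell+1}$ is a fresh uniform position, $\beta_{k\ell}=I(v_{\ell+1},y_{v_{\ell+1}};\phi\mid U_\ell,W_k,Z_0)$. Hence

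$$\sum_\ell\beta_{k\ell}=I(U_\Lambda;\phi\mid W_k,Z_0)\le\lambda.$$

For uniform $(k,\ell)$, the mean of $\alpha_{k\ell}+\beta_{k\ell}$ is therefore at most $2\ln|\mathcal Y|/K$, and the mean of $\gamma_{k\ell}$ is at most $\lambda$. So some pair satisfies

$$\frac{\alpha_{k\ell}+\beta_{k\ell}}{2\ln|\mathcal Y|/K}+\frac{\gamma_{k\ell}}\lambda\le2.$$

Take this $k$ and $U=U_\ell$. The first quantity in (2) equals $\alpha_{k\ell}+\beta_{k\ell}$. The second is at most $\gamma_{k\ell}+H(\phi)\le3\lambda$. ∎

### 3.3 Best scores hardly favor training points

Let $q_v=q_v(U,W)$ be the conditional law of $y_v$ given $(U,W)$. The *best score* of $v$ is

$$f(v)=\max_{a\in\mathcal R}\ \mathbb E\big[\phi(a,q_v)\mid W,Z_0\big].\tag{3}$$

For a random function $h:\mathcal V\to\mathbb R$, write

$$\operatorname{bias}(h)=\mathbb E\,\frac1m\sum_i\big[h(i,\sigma_i)-h(i,-\sigma_i)\big],\qquad\|h\|^2=\mathbb E\,\frac1{2m}\sum_vh(v)^2.$$

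**Lemma 3.3.** *With $\kappa=3\lambda$, we have $\operatorname{bias}(f)=O\big(\sqrt{\kappa d/m}\,\log^{3/2}(2+m/(\kappa d))\big)$.*

*Proof.* Since $\operatorname{bias}(f)\le1$, we may assume $m\ge\kappa d$. Conditionally on $(W,Z_0)$, draw independent copies $\tau_s=(U^{(s)},\phi^{(s)})$ of $(U,\phi)$. Set

$$f_j(v)=\max_{a\in\mathcal R}\frac1j\sum_{s=1}^j\phi^{(s)}\big(a,q_v(U^{(s)},W)\big).$$

The function $f_j$ is determined by $(W,\tau_1,\dots,\tau_j)$. Recall that $\sigma$ is part of $Z_0$ and is independent of $W$. Since the copies are conditionally independent,

$$\begin{aligned}
I(\sigma;W,\tau_1,\dots,\tau_j)&\le I(Z_0;\tau_1,\dots,\tau_j\mid W)\\
&\le\sum_{s=1}^j\big[H(\tau_s\mid W)-H(\tau_s\mid W,Z_0)\big]\le j\kappa.
\end{aligned}\tag{4}$$

Next fix $v$, $W$ and the copies. The $j$ summands in $f_j(v)$ depend on $a$ only through the outputs of $j$ heads. For $j\ge d$, they therefore form at most $(ej/d)^d$ distinct vectors. Applying Lemma A.2 conditionally on $(W,Z_0)$, with $j=j_t:=2^td$, gives

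$$\|f_{j_t}-f\|\le4\sqrt{(t+1)/2^t}\qquad(t\ge0).\tag{5}$$

Let $J=\lceil\log_2(m/(\kappa d))\rceil$, and write

$$f=f_{j_0}+\sum_{t=0}^{J-1}(f_{j_{t+1}}-f_{j_t})+(f-f_{j_J}).$$

By (5), the $t$-th increment has norm at most $8\sqrt{(t+1)/2^t}$. Lemma A.1, together with (4), (5) and $\|f_{j_0}\|\le1$, yields

$$\begin{aligned}
\operatorname{bias}(f_{j_0})&\le2\sqrt{2\kappa d/m},\\
\operatorname{bias}(f_{j_{t+1}}-f_{j_t})&\le16\sqrt{\frac{t+1}{2^t}}\sqrt{\frac{2\kappa\,2^{t+1}d}m}=32\sqrt{(t+1)\kappa d/m},\\
\operatorname{bias}(f-f_{j_J})&\le2\|f-f_{j_J}\|\le8\sqrt{(J+1)\kappa d/m}.
\end{aligned}$$

Bias is linear, so summing these bounds proves the lemma. ∎

*Proof of Proposition 3.1.* For each test point $v=(i,-\sigma_i)$, let $a_v$ attain the maximum in (3), and let $p_i$ be the point mass at $a_v$. This is a valid rule, since $a_v$ depends only on $(W,Z_0)$. For each training point $v=(i,\sigma_i)$, put $a_v=\rho_i$. Then

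$$\Gamma(\phi)=\frac1m\sum_{v\in\mathcal V}\pm\,\phi(a_v,y_v),$$

where the signs and the features are determined by $(W,Z_0)$.

Let $q_v^*$ be the law of $y_v$ given $(U,W,Z_0,\phi)$. Replacing each $y_v$ by $q_v^*$ preserves $\mathbb E\,\Gamma(\phi)$. By Pinsker's inequality, Jensen's inequality and (2),

$$\frac1{2m}\sum_v\mathbb E\,\mathrm{TV}(q_v^*,q_v)\le\sqrt{2\ln|\mathcal Y|/K}.$$

So replacing each $q_v^*$ by $q_v$ changes the expectation by at most twice this amount.

Now condition on $(W,Z_0)$. The expectation of $\phi(a_v,q_v)$ is at most $f(v)$ at training points, and it equals $f(v)$ at test points. Therefore

$$\mathbb E\,\Gamma(\phi)\le2\sqrt{2\ln|\mathcal Y|/K}+\operatorname{bias}(f).$$

Since $\kappa=\Theta(C)$, Lemma 3.3 gives (1). This completes the proof of Theorem I. ∎

## 4 The three resources

Theorem I uses training samples, reruns, and a batch of new inputs. None of them can be dispensed with. All examples in this section have binary labels, and the proofs are in Appendix B.

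**Training samples.** The first bound holds even for procedures that know the algorithm and the input distribution, and that have unlimited reruns and unlabeled data.

**Theorem 4.1 (The product $Cd$ is necessary).** *There is a constant $c>0$ such that the following holds for all large $d$, all $C$ with $6\lceil\log_2d\rceil\le C\le d$, and all $n\ge C$. There are an input distribution, a class $\mathcal G$ of at most $2^C$ halfspaces in $\mathbb R^d$ with $O(\log d)$-bit integer weights, and a randomized SSS algorithm with heads in $\mathcal G$. For every label-free way of assigning features to test inputs, some labeling gives*

$$\mathsf{Train}-\mathsf{Test}\ge c\,\min\left\{1,\ \frac1{\log d}\sqrt{\frac{Cd}n}\right\}.$$

*If $n\le c\,Cd/\log^2d$, then $T_{\rm fit}$ minimizes empirical error over $\mathcal G$, and $\mathsf{Train}=1$.*

In the last regime, the failure is one of rationality. BKB prove that empirical risk minimization has robustness gap at most $2\eta$, and that $C$-bit heads have memorization gap $O(\sqrt{C/n}/\eta)$. Fix a small constant $\eta$. The RRM bound then gives a constant rationality gap throughout $C\ll n\le c\,Cd/\log^2d$.

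For $C=d$, this range is nearly quadratic in the dimension. For $C=\Theta(\log d)$, it is exponential in $C$. So the dependence on width in Theorem I cannot be replaced by any polynomial in $C$.

**Reruns.** A run may use a weak feature that other runs seldom reveal. This forces the second term of Theorem I.

**Theorem 4.2.** *Let $\mathcal R=\mathcal Y=\{\pm1\}$ and $\mathcal G=\{a\mapsto a,\ a\mapsto-a\}$. For all $n,m,K$ and every extension with $K$ reruns, some deterministic $T_{\rm pre}$ and some $\mathcal D$ give $\mathsf{Disc}\ge1/(4\sqrt{12K+3})$.*

For $m=n$ and parameters in the range of Theorem 4.1, these two results match Theorem I up to logarithmic factors.

**New inputs.** The transformation of BKB inserts just one test point into the training set. For an extension this is insufficient, even when $n$ is exponentially large in the width.

**Theorem 4.3.** *For every integer $b\ge2$ there is a class of $2^{O(b\log b)}$ heads on $(b+1)$-bit features with the following property. Suppose that $m\le n$ and $m\le\sqrt{b/(512\ln(32n))}$. Then for every extension, with any number of reruns, some deterministic $T_{\rm pre}$ and some $\mathcal D$ give $\mathsf{Disc}\ge1/8$.*

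## 5 Square loss admits an efficient extension

The rule in Section 3 comes from the minimax theorem, and we claim no useful bound on its running time. For square loss, a regression can replace it.

Let features lie in $\mathbb R^d$, and let labels be vectors of norm at most one, such as one-hot vectors. A head is a linear map $g$, and its loss on $(a,y)$ is $\|g(a)-y\|^2$. An intercept counts as a feature coordinate and is extended like the others.

Take $m=n$, and form the pairs and runs of Section 3.1. Let $F_k\in\mathbb R^{2n\times d}$ contain the features from run $k$, with zero rows for the points omitted from that run. The extension has three steps:

1. Draw $k$ uniformly from $\{0,\dots,K\}$.
2. Compute the orthogonal projection $Q_k$ onto the span of the columns of $F_1,\dots,F_k$, with $Q_0=0$.
3. Give each test point its row of $2Q_kF_0$.

**Theorem 5.1.** *Let $T_{\rm pre}$ and $\mathcal D$ be arbitrary. Let $T_{\rm fit}$ output a linear head with $\mathbb E\frac1n\sum_i\|g(r(x_i))\|^2\le B^2$. Then this extension satisfies*

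$$\mathbb E[\text{test loss}-\text{train loss}]\le2B\left(\sqrt{\frac2{K+1}}+\sqrt{\frac{Kd}n}\right).$$

Least squares and ridge regression satisfy the hypothesis with $B=1$, because their hat matrices are contractions.

*Proof.* Condition on the named examples, and use the Frobenius norm. Let $Y$ be the matrix of all $2n$ labels. Let $D$ be the diagonal projection onto the training rows, and put $E=2D-I$. Let $P$ project onto the column space of $F_0$, so that $PD=P$.

The training predictions, padded with zeros, form a matrix $V$ with $PV=V$. The test predictions are $LV$, where

$$L=2(I-D)Q_kD=(I-D)(2Q_k-I)D.$$

The matrix $2Q_k-I$ is orthogonal, so $L$ is a contraction. Expanding the squares gives

$$\|(I-D)Y-LV\|^2-\|DY-V\|^2\le\|(I-D)Y\|^2-\|DY\|^2+2\langle P(Y-L^\top Y),V\rangle.\tag{6}$$

The first two terms on the right cancel in expectation. For the third, we use

$$P(Y-L^\top Y)=P(I-Q_k)Y+PQ_kEY.\tag{7}$$

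Let $Q_k^+$ project onto the span of the columns of $F_0,\dots,F_k$. Since $PQ_k^+=P$,

$$\|P(I-Q_k)Y\|^2\le\|(Q_k^+-Q_k)Y\|^2=\|Q_k^+Y\|^2-\|Q_kY\|^2.$$

The matrix $Q_k^+$ has the same law as $Q_{k+1}$, where $Q_{K+1}$ is defined using an imaginary extra run. Averaging over $k$ telescopes, and gives $\mathbb E\|P(I-Q_k)Y\|^2\le2n/(K+1)$.

Next write $EY=\sum_i\sigma_iY^{(i)}$, where the only nonzero rows of $Y^{(i)}$ are $y_{(i,1)}$ and $-y_{(i,-1)}$. We have

$$\|Q_kY^{(i)}\|^2\le2\sum_{v\in\{(i,1),(i,-1)\}}(Q_k)_{vv}.$$

The signs $\sigma_i$ are independent of each other and of $Q_k$. Hence

$$\mathbb E\|Q_kEY\|^2=\sum_i\mathbb E\|Q_kY^{(i)}\|^2\le2\,\mathbb E\operatorname{tr}Q_k\le Kd.$$

So (7) has root mean square norm at most $\sqrt{2n/(K+1)}+\sqrt{Kd}$. Remove the conditioning, apply Cauchy–Schwarz in (6) with $\mathbb E\|V\|^2\le B^2n$, and divide by $n$. ∎

The choice of loss therefore matters. For linear heads in dimension $d$, a number of samples linear in $d$ suffices to carry the training square loss over to test data. Carrying over the accuracy can require nearly $d^2$.

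## 6 Conclusions and open questions

The rationality assumption of BKB can be replaced by a label-free procedure that is the same for all pre-training algorithms. In the worst case, the number of samples this requires is the description length of the head times the width, up to logarithms.

Three questions remain.

1. Can accuracy be preserved in polynomial time for natural heads, such as logistic regression?
2. How small can the batch be when $n$ and $K$ are large? Theorems I and 4.3 leave a polynomial gap between the upper and lower bounds.
3. Which properties of practical encoders make their own forward pass a good extension? Theorem 4.1 shows that an answer for $n\ll Cd$ must use more than the absence of labels and the simplicity of the head.

## A Information and sampling inequalities

We use Hoeffding's maximal inequality in the following form. Consider $N$ averages, each of $m$ variables in $[0,1]$ that are independent or sampled without replacement. The expected maximum of their signed deviations from their means is at most $\sqrt{\ln N/(2m)}$.

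**Lemma A.1.** *In the notation of Section 3.3, $\operatorname{bias}(h)\le2\|h\|$. If $h$ is determined by a random variable $S$, then also $\operatorname{bias}(h)\le2\|h\|\sqrt{2I(\sigma;S)/m}$.*

*Proof.* Put $\Delta_i=h(i,1)-h(i,-1)$. Then $\operatorname{bias}(h)=\mathbb E\frac1m\sum_i\sigma_i\Delta_i$ and $\mathbb E\frac1m\sum_i\Delta_i^2\le4\|h\|^2$. Cauchy–Schwarz gives the first claim.

For the second, replace $\sigma_i$ by $b_i=\mathbb E[\sigma_i\mid S]$. Pinsker's inequality gives $\mathbb E\,b_i^2\le2I(\sigma_i;S)$. Independence of the signs gives $\sum_iI(\sigma_i;S)\le I(\sigma;S)$. Now apply Cauchy–Schwarz again. ∎

**Lemma A.2.** *Let $\psi_1,\dots,\psi_j$ be i.i.d. random functions from a finite set to $[0,1]$. Suppose that $(\psi_s(a))_{s\le j}$ always takes at most $N$ values as $a$ varies, where $N\ge e$. Then $X=\max_a|\frac1j\sum_s\psi_s(a)-\mathbb E\psi_1(a)|$ satisfies $\mathbb EX^2\le16\ln N/j$.*

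*Proof.* Symmetrization and Massart's finite class lemma give $\mathbb EX\le2\sqrt{2\ln(2N)/j}$. Changing one $\psi_s$ changes $X$ by at most $1/j$, so the Efron–Stein inequality gives $\operatorname{Var}X\le1/j$. Thus $\mathbb EX^2\le(8\ln(2N)+1)/j\le16\ln N/j$. ∎

We also use the following consequence of Hölder's inequality:

$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}.\tag{8}$$

## B Algorithms that resist extension

### B.1 Too few samples: proof of Theorem 4.1

We make a feature act as a proof that its input belongs to a set $A$, and a random head as a check of that proof. The product of proof length and verifier size comes from annotated protocols for the index problem (Chakrabarti et al., 2014). Polynomial secret sharing (Shamir, 1979) lets us implement the check with halfspaces.

**Parameters.** Put

$$h=\lceil\log_2d\rceil,\quad L=32h,\quad p=\lfloor C/(6h)\rfloor,\quad q=\lfloor d/(4h)\rfloor,\quad\delta=2^{-9h}.$$

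Then $1\le p\le q$. Inputs are uniform on $\mathcal X=[p]\times[q]$, which has size $M=pq\ge Cd/(96h^2)$.

Choose sets $I_1,\dots,I_q\subseteq[L]$ of size $2h$ whose pairwise intersections have size at most $h$. To see that they exist, split $[L]$ into $2h$ groups of $16$, and let each set take a uniform element of each group. A given pair fails with probability at most $\binom{2h}h16^{-h}\le4^{-h}$, and there are fewer than $4^h$ pairs.

For $x=(j,i)$ let $J_x=I_j\cup(L+I_i)\subseteq[2L]$. There are $4L$ *tasks* $t=(\ell,\xi)\in[2L]\times\{\pm1\}$. Task $t$ has labels $y_t(x)=1$ if $\ell\in J_x$, and $y_t(x)=\xi$ otherwise.

**Heads.** A feature $a$ consists of $w\in\mathbb R^p$, $P\in\mathbb R^{q\times h}$, $s\in\mathbb R^{2L}$, and one *name* coordinate that heads ignore. For large $d$ this fits in $\mathbb R^d$. Given $A\subseteq\mathcal X$, define polynomials of degree at most $h$ by

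$$\psi_i(\theta)=\sum_{j:(j,i)\notin A}w_j+\sum_{k=1}^hP_{ik}\binom\theta k\qquad(i\in[q]).$$

For $\ell\in[L]$, define two *blocks*, each a vector of at most $d$ affine functions of $a$:

$$B_\ell(a)=\Big(\sum_jw_j-1,\ (w_j)_{j:\,\ell\notin I_j}\Big),\qquad B_{L+\ell}(a)=\big(\psi_i(\ell)\big)_{i:\,\ell\in I_i}.$$

Pad each block with zeros to length $d$. Let $\gamma\in\{\pm1\}^d$ have uniform, four-wise independent coordinates. Evaluating a random polynomial of degree at most three over $\mathbb F_{2^h}$ gives such signs from a $4h$-bit seed. The heads are

$$g_{A,(\ell,\xi),\gamma}(a)=\operatorname{sign}\Big(1+\tfrac4\delta\,\xi\,\big(s_\ell+\langle\gamma,B_\ell(a)\rangle\big)\Big).$$

Their weights are integers of magnitude $2^{O(h)}$. A head depends on $A$ only through the $p$ coefficients of $w$ in $\langle\gamma,B_\ell(a)\rangle$, which are integers in $[-q,q]$. For large $d$, the total number of heads is thus at most

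$$4L\cdot2^{4h}(2q+1)^p\le2^{6hp}\le2^C.$$

**Lemma B.1.** *Let $f_A(x)=\max_a\Pr_{t,\gamma}[g_{A,t,\gamma}(a)=y_t(x)]$, with $t$ uniform. Then $f_A(x)=1$ for $x\in A$, and $f_A(x)\le1-10^{-3}$ for $x\notin A$.*

*Proof.* Suppose first that $x=(j,i)\in A$. Take $w$ to be the $j$-th unit vector. Then $\psi_i(0)=0$, so we can make $\psi_i$ identically zero. For $i'\ne i$, choose the coefficients $P_{i'k}$ so that $\psi_{i'}$ vanishes on $I_i\cap I_{i'}$, a set of at most $h$ nonzero points. Now $B_\ell(a)=0$ for all $\ell\in J_x$. Set $s_\ell=0$ for $\ell\in J_x$, and $s_\ell=1+\|B_\ell(a)\|_1$ otherwise. Then $g_{A,t,\gamma}(a)=y_t(x)$ for all $t,\gamma$.

Now let $x=(j,i)\notin A$, and let $a$ be arbitrary. We claim that $\|B_\ell(a)\|_\infty\ge\delta$ for at least $h$ indices $\ell\in J_x$.

If $|\sum_{j'}w_{j'}-1|\ge\delta$, every $\ell\in I_j$ works. If $|w_{j'}|\ge\delta$ for some $j'\ne j$, every $\ell\in I_j\setminus I_{j'}$ works. Otherwise $\psi_i(0)>1-p\delta\ge1/2$. If $|\psi_i|<\delta$ held at $h+1$ points of $[L]$, Lagrange interpolation would give

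$$|\psi_i(0)|\le\delta\sum_{k=0}^h\frac{L^h}{k!\,(h-k)!}=\delta\,\frac{(2L)^h}{h!}\le\delta(64e)^h\le\frac12,$$

a contradiction. So $|\psi_i|\ge\delta$ on at least $h$ of the $2h$ points of $I_i$. This proves the claim.

For each such $\ell$, put $X=s_\ell+\langle\gamma,B_\ell(a)\rangle$. Four-wise independence gives $\mathbb EX^2\ge\delta^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $\Pr[|X|\ge\delta/2]\ge3/16$. On that event, one value of $\xi$ makes the head output $-1$, while the label is $1$. The error probability is therefore at least $\frac h{2L}\cdot\frac3{16}\cdot\frac12>10^{-3}$. ∎

**The algorithm.** Let $\hat\mu$ be the empirical distribution of the training inputs, and let $A=\{x:\hat\mu(x)>1/M\}$. The representation gives $x$ a feature attaining $f_A(x)$, with the index of $x$ in the name coordinate.

From the names, $T_{\rm fit}$ recovers $A$. It chooses a uniform task $\hat t$ among those consistent with the labels, draws $\gamma$, and outputs $g_{A,\hat t,\gamma}$. If no task is consistent, it minimizes empirical error over $\mathcal G$.

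When $n<M$, the set $A$ contains all training inputs, so any consistent task yields zero training error. This proves the last sentence of the theorem.

**The gap.** Draw the true task $t$ uniformly. Then $\hat t$ is also uniform, and it is independent of all inputs and of all label-free choices of features. Hence

$$\mathsf{Train}=\mathbb E\sum_x\hat\mu(x)f_A(x),\qquad\mathsf{Test}\le\mathbb E\,\frac1M\sum_xf_A(x)+\Pr[y_t(x')\ne y_{\hat t}(x')],$$

where $x'$ is a fresh input.

The probability that some consistent task differs from $y_t$ on more than a $u$ fraction of $\mathcal X$ is at most $4Le^{-un}$. Integrating over $u$ bounds the last term by $(1+\ln(4L))/n$.

The difference $\hat\mu(x)-1/M$ is positive exactly on $A$. Lemma B.1 therefore gives

$$\mathsf{Train}-\mathsf{Test}\ge10^{-3}\,\mathbb E\,\mathrm{TV}(\hat\mu,\text{uniform})-\frac{1+\ln(4L)}n.$$

For $n\le M$, the expected distance is at least the expected unseen mass, $(1-1/M)^n\ge1/4$. For $n>M$, each count is binomial with variance $\nu\ge n/(2M)\ge1/2$ and fourth central moment at most $3\nu^2+\nu\le5\nu^2$. By (8), the expected distance is then at least $\frac M{2n}\sqrt{\nu/5}\ge\frac17\sqrt{M/n}$.

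Since $n\ge6h$ and $\ln(4L)=O(\log h)$, the subtracted term is $o(\min\{1,\sqrt{M/n}\})$ as $d\to\infty$. Some task attains at least the average gap, which proves the theorem. ∎

### B.2 Too few reruns: proof of Theorem 4.2

In this proof and the next, we choose $T_{\rm pre}$ and the labeling at random and bound the average discrepancy. Some fixed choice then attains the bound. Both constructions use a table of independent uniform signs. An entry that has not appeared in any output of $T_{\rm pre}$ remains uniform given the view of the extension, even when its calls are adaptive.

Let $M=4K+1$, and let inputs be uniform on $\mathcal X=[4n]$. Choose independently and uniformly a vector $z_x\in\{\pm1\}^M$ for each $x$, a function $c:\mathcal X^n\to[M]$, and a vector $t\in\{\pm1\}^M$. The labels are $y(x)=\operatorname{sign}\langle z_x,t\rangle$. On a list $\boldsymbol x$, pre-training gives feature $z_{x,c(\boldsymbol x)}$ to each member $x$, and feature $1$ to every other input.

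Let $c_0$ be the value of $c$ on the training list, and consider the head $g(a)=t_{c_0}a$. By symmetry and (8),

$$\mathbb E_t[t_{c_0}y(x)]=\beta z_{x,c_0},\qquad\text{where }\beta=\frac1M\,\mathbb E\Big|\sum_kt_k\Big|\ge\frac1{\sqrt{3M}}.$$

The expected train accuracy of $g$ is thus $(1+\beta)/2$.

The feature $a$ assigned to a test input $x$ is chosen independently of $t$, so the expected accuracy on $x$ is $(1+\beta\,\mathbb E[az_{x,c_0}])/2$. The entry $z_{x,c_0}$ is revealed only if $x$ occurs in the training list, or if a call on another list has value $c_0$. These events have total probability at most $1/4+K/M\le1/2$. Hence $\mathbb E[az_{x,c_0}]\le1/2$, and the gap is at least $\beta/4$. ∎

### B.3 Too few new inputs: proof of Theorem 4.3

Each input will carry two hidden bits. We arrange that adding an input to the list reveals the bit that the original head cannot use.

An input $x$ consists of a uniform $u_x\in\{\pm1\}^b$ and a uniform name. The set of names is large enough that the $n+m$ inputs are distinct with probability at least $7/8$. Choose independent signs $z_{x,0},z_{x,1}$ for each $x$, and a uniform $\theta\in\mathbb Z_{2b}$. For $S\in\mathbb Z_{2b}^b$, let

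$$c(u,S)=\mathbf 1\big[(\langle u,S\rangle+\theta)\bmod2b\ \ge\ b\big].$$

Since $\langle u,u\rangle=b$, we have $c(u,S+u)=1-c(u,S)$.

On a list of distinct inputs whose vectors sum to $S$, pre-training gives each member $x$ the feature $(u_x,z_{x,c(u_x,S)})$. Its output is constant off the list. If the list has repetitions, the output is constant everywhere.

Choose a uniform bit $t$ and a uniform signed parity $\chi(u)=\pm\prod_{k\in J}u_k$, where $J\subseteq[b]$. The labels are $y(x)=z_{x,t}\,\chi(u_x)$. With $S$ the sum for the training list, consider the head

$$g(u,z)=\begin{cases}z\,\chi(u)&\text{if }c(u,S)=t,\\1&\text{otherwise.}\end{cases}$$

Let $\mathcal G$ contain all heads of this form. Each is described by $(S,\theta,t,\chi)$, which takes $O(b\log b)$ bits.

For any feature $(u,z)$ chosen without knowledge of $(t,\chi)$, orthogonality of parities gives

$$\mathbb E_{t,\chi}[g(u,z)\,y(x)]=\tfrac12\,\mathbf 1[u=u_x]\;z\,z_{x,c(u_x,S)}.$$

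So the expected train accuracy is $3/4$. The expected accuracy on a test input $x$ is at most $\frac12+\frac14\Pr[z_{x,c(u_x,S)}\text{ is revealed}]$.

Put $\Delta=\sqrt{2b\ln(32n)}$. By Hoeffding's inequality and a union bound, with probability at least $7/8$ each of the other inputs $\tilde x$ satisfies $|\langle u_x,u_{\tilde x}\rangle|\le\Delta$. Suppose that this holds and that the inputs are distinct.

Any list without repetitions that contains $x$ arises from the training list by adding $x$ and adding or removing fewer than $2m$ other inputs. Its sum $S'$ therefore satisfies

$$|\langle u_x,S'\rangle-\langle u_x,S\rangle-b|\le2m\Delta,$$

where the sums are taken over the integers. For all but $8m\Delta$ of the $2b$ values of $\theta$, it follows that $c(u_x,S')=1-c(u_x,S)$ for all these lists at once. The exceptional values have probability at most $4m\Delta/b\le1/4$.

The relevant bit is thus revealed with probability at most $1/8+1/8+1/4=1/2$. The expected test accuracy is at most $5/8$, and the gap is at least $1/8$. ∎
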